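# APPROXIMATION THRESHOLDS FOR HIERARCHICAL SURVIVABLE NETWORKS WITH TWO CRITICAL NODES AND MANY PATHS

Claude

*Autonomous unpublished manuscript*

A provider who joins two critical sites by many edge-disjoint paths can save money by building some of them from a cheaper technology. The composite heuristic of Balakrishnan, Magnanti, and Mirchandani designs such networks by combining solutions to single-tier problems. We show that, unless P = NP, no polynomial algorithm has a better worst-case ratio. The result concerns the edge-failure model with two critical nodes, no edge duplication, costs that need not be triangular, and path requirements that are part of the input. It holds for every fixed number of tiers and every class of edge cost vectors closed under addition and scaling. For two tiers with proportional costs and cost ratio $r$, the threshold is $r^2/(r^2-r+1)$, which reaches 4/3. Each of these thresholds is also, unconditionally, the integrality gap of the relaxation that describes every tier by its convex hull. We then refine the two-tier proportional threshold according to the share of the paths that must be primary. Finally, we show that the full back-up model with many paths has no approximation scheme unless P = NP, even for triangular, proportional costs.

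---

A network that offers several grades of service is economical when the grades share facilities. A high-grade edge installed for an important connection can also carry a back-up path or connect an ordinary customer. The designer would therefore like to choose the high-grade paths with the lower grades in mind. This paper asks how much of the resulting saving an efficient algorithm can be sure to find.

Balakrishnan, Magnanti, and Mirchandani (1998), hereafter BMM, introduced the multi-tier survivable network design model. They analyzed a composite heuristic that builds on their earlier work (Balakrishnan et al. 1994, 1996). For two tiers, it takes the cheaper of two designs. One installs primary facilities on an entire base solution, and the other completes a cheapest overlay solution with secondary facilities. When both subproblems are solved optimally, the worst-case ratio is at most 4/3 for proportional costs and 2 for unrelated costs. BMM give examples on which the heuristic attains these ratios, but the examples say nothing about other algorithms.

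Much of the related literature concerns trees. Mirchandani (1996) obtained a factor of 1.522 for three tiers, and Charikar et al. (2004) a factor of $e$ for any number of tiers with proportional costs. Ahmed et al. (2019) bounded the ratio of a multi-level composite heuristic by a linear program. Each of these factors multiplies the ratio of a single-tier subroutine. Karpinski et al. (2005) did better than such products by modifying the Steiner tree subroutine itself, so one might suspect that the loss from combining tiers is avoidable.

Less is known about lower bounds. Chuzhoy et al. (2008) proved a superconstant bound for priority Steiner trees, using many terminals, many tiers, and nonproportional costs. For proportional costs, the best published bound that we know is the factor 96/95 inherited from the Steiner tree problem (Chlebík and Chlebíková 2008). That bound needs many terminals and does not involve the tiers at all. Kalinowski et al. (2015) study nested flow networks between two nodes, but with the different objective of maximizing cumulative flow.

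We consider a model in which all the difficulty comes from the interaction between tiers. It has two critical nodes, and it combines two features that BMM treat separately: partial back-up and higher connectivity. Each tier by itself is polynomially solvable. We prove that the composite heuristic's ratio is the exact approximation threshold of this model for every class of costs.

Section 1 defines the model and the cost classes. Section 2 analyzes the heuristic and states the main theorem. Section 3 constructs the hard networks, and Section 4 analyzes them. Section 5 treats two-tier models with a prescribed amount of back-up. All of our hard instances have large path requirements. They give no lower bound for the low connectivity models on which BMM concentrate.

## 1. THE MULTI-TIER PATH TREE PROBLEM

### 1.1. Problem Formulation

Let $G=(N,E)$ be an undirected graph with critical nodes $s$ and $t$. There are $L$ facility grades, and grade 1 is the best. Each edge $e$ can receive at most one facility. Grade $l$ costs $c_e^l$, with $c_e^1\ge\dots\ge c_e^L\ge0$.

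The input includes integers $1\le K_1\le\dots\le K_L$. The edges of grade $l$ or better must contain $K_l$ edge-disjoint $s$-$t$ paths, and the whole design must connect all the nodes. Paths for different values of $l$ may overlap; this is the edge-failure assumption of BMM. We consider only feasible instances.

Let $\mathcal F_l$ be the set of incidence vectors of edge sets that contain $K_l$ edge-disjoint $s$-$t$ paths and, if $l=L$, connect $N$. Let $v^l$ indicate the edges of grade $l$ or better, and set $v^0=0$. The *multi-tier path tree* problem is the following.

**Problem [MPT]:**

$$Z^*=\text{minimize}\ \sum_{l=1}^L c^l\cdot(v^l-v^{l-1})$$

subject to

$$v^l\in\mathcal F_l\quad\text{and}\quad v^{l-1}\le v^l\qquad\text{for }1\le l\le L.$$

For $L=2$, the requirements $(1,2)$, $(2,2)$, and $(K,K)$ give the SP-on-DPT, DP-on-DPT, and KP-on-KPT problems of BMM.

The *hull relaxation* replaces each $\mathcal F_l$ by its convex hull. Its value $Z^H\le Z^*$ is the best bound obtainable by adding single-tier valid inequalities to a linear programming formulation.

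### 1.2. Cost Classes

We call $(c_e^1,\dots,c_e^L)$ the *profile* of edge $e$. A *cost class* $\mathcal C\ne\{0\}$ is a nonempty set of rational profiles that is closed under addition and under multiplication by nonnegative rationals. An instance has costs in $\mathcal C$ if all its edge profiles belong to $\mathcal C$. The multiples of one profile give proportional costs, and the set of all profiles gives unrelated costs.

For a list $p=(p_1,\dots,p_L)$ of profiles, write $p_l^i$ for the grade-$i$ entry of $p_l$, and define

$$V(p)=\sum_{l=1}^L p_l^l,\qquad C(i,j)=\sum_{l\le j}p_l^i,\qquad U(p)=\min\sum_{[i,j]}C(i,j). \tag{1.1}$$

The minimum is over all partitions of $\{1,\dots,L\}$ into intervals $[i,j]$. If $p_l$ is the total profile of the grade-$l$ edges of a design, then $V(p)$ is the cost of the design. The quantity $C(i,j)$ is the cost of building its tier-$j$ network entirely at grade $i$. Define

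$$\tau(\mathcal C)=\sup\{U(p)/V(p):\ p_1,\dots,p_L\in\mathcal C,\ V(p)>0\}.$$

The partition into singletons shows that $U(p)\le LV(p)$. Hence $\tau(\mathcal C)\le L$, and $U(p)\le\tau(\mathcal C)V(p)$ holds even when $V(p)=0$.

## 2. THE COMPOSITE HEURISTIC AND ITS LIMITS

### 2.1. The Single-tier Subproblems

For $l<L$, minimizing a nonnegative cost over $\mathcal F_l$ is a minimum cost flow problem. For $l=L$, it is the $K$-path tree problem. BMM left its complexity open, and Arkin and Hassin (2008) solved it by matroid methods. We include a short proof for the version we need.

**Proposition 1.** *For nonnegative costs, a cheapest member of $\mathcal F_L$ can be found in polynomial time.*

**Proof.** Replace each node by a zero-cost clique with one *port* for each incident edge, and let each original edge join its two ports. Add a set $S$ of $K_L$ nodes joined at zero cost to all ports of $s$, and a similar set $T$ for $t$. Call the result $G'$.

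Consider the spanning forests of $G'$ in which every component contains exactly one node of $S$ and one node of $T$. They are the common bases of the graphic matroids of $G'/S$ and $G'/T$, so weighted matroid intersection (Edmonds 1979) finds a cheapest one. The original edges of such a forest form a member of $\mathcal F_L$.

Conversely, the $K_L$ edge-disjoint paths in a member of $\mathcal F_L$ become node-disjoint $S$-$T$ paths in $G'$. We can grow these paths into such a forest using the member's other edges and the zero-cost edges. □

### 2.2. Worst-case Results

The following procedure is the $L$-tier form of the composite heuristic. Ahmed et al. (2019) use the same interval structure for Steiner trees.

**Composite Heuristic.**

*Step 1.* For all $i\le j$, find a cheapest member $F_{ij}$ of $\mathcal F_j$ under the costs $c^i$.

*Step 2.* By dynamic programming, partition $\{1,\dots,L\}$ into intervals $[i,j]$ so as to minimize $\sum c^i\cdot F_{ij}$.

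*Step 3.* For each chosen interval, install grade $i$ on $F_{ij}$. On an edge selected more than once, keep the best grade.

**Theorem 2.** *For costs in $\mathcal C$, the composite heuristic finds a feasible design of cost at most $\tau(\mathcal C)Z^H$.*

**Proof.** A tier $l\in[i,j]$ is served by $F_{ij}$, since $i\le l$ and $K_j\ge K_l$. The last interval connects all the nodes.

Let $v$ be a rational optimal solution of the hull relaxation, and put $p_l=\sum_e(v_e^l-v_e^{l-1})c_e\in\mathcal C$. Then $Z^H=V(p)$, and $c^i\cdot F_{ij}\le c^i\cdot v^j=C(i,j)$. The design therefore costs at most $U(p)\le\tau(\mathcal C)Z^H$. □

Our main result is the matching lower bound.

**Theorem 3.** *Fix $L$ and a cost class $\mathcal C$. Consider problem [MPT] with costs in $\mathcal C$ and with $K_1,\dots,K_L$ part of the input.*

*(a) For every constant $\rho$ with $1\le\rho<\tau(\mathcal C)$, approximating $Z^*$ within a factor of $\rho$ is NP-hard.*

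*(b) The supremum of $Z^*/Z^H$ is $\tau(\mathcal C)$.*

To evaluate the threshold for two tiers, suppose that $r_1c_e^2\le c_e^1\le r_2c_e^2$ on every edge, for rationals $1\le r_1\le r_2$ with $r_2>1$. From (1.1),

$$V(p)=p_1^1+p_2^2,\qquad U(p)=V(p)+\mu,\qquad\text{where }\mu=\min\{p_1^2,\ p_2^1-p_2^2\}.$$

We have $p_1^1\ge r_1\mu$ and $p_2^2\ge\mu/(r_2-1)$. Both are equalities for

$$p_1=(r_2-1)(r_1,1),\qquad p_2=(r_2,1). \tag{2.1}$$

**Corollary 4.** *Unless P = NP, the best constant ratio attainable in polynomial time for two-tier [MPT] with cost ratios in $[r_1,r_2]$ is*

$$1+\frac{r_2-1}{r_1(r_2-1)+1}.$$

*For proportional costs with ratio $r$, this value is $r^2/(r^2-r+1)$, which equals 4/3 at $r=2$.*

For $r_1=1$ the threshold is $2-1/r_2$. The formula thus interpolates between BMM's bounds for proportional and unrelated costs.

For profiles proportional to $(L,L-1,\dots,1)$, the definition of $\tau$ is the linear program in Theorem 2.5 of Ahmed et al. (2019). Their computed values include 1.5 for three tiers, 1.630 for four, and 2.007 for thirteen. These numbers are therefore exact thresholds for [MPT]. In particular, unless P = NP, Jain's (2001) factor of 2 for single-tier survivable networks does not extend to thirteen tiers with proportional costs.

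### 2.3. Strategy for the Lower Bound

The heuristic lets a tier either copy the solution of a later tier or pay for a solution of its own. We build networks in which it is NP-hard to tell whether anything substantially better exists.

Paths in these networks move in one of $L$ *modes*, and higher modes pass through more costly edges. A counting argument confines almost all paths of tier $l$ to modes $l$ and above. If a given Label Cover instance is satisfiable, paths in different modes can cross at the costly edges and share them. If it is far from satisfiable, paths seldom meet or separate. Paths that share one edge must then run together for a while, which amounts to copying.

## 3. CONSTRUCTION OF THE HARD NETWORKS

Throughout Sections 3 and 4, fix profiles $p_1,\dots,p_L\in\mathcal C$ with $V(p)>0$, and a large integer $h$. Put $R=h^2$, and write $[n]=\{1,\dots,n\}$.

### 3.1. Label Cover

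A Label Cover instance of degree $D$ and alphabet $\Sigma$ consists of permutations $\phi_1,\dots,\phi_D$ of $[n]$ and maps $\pi_{u,d}:\Sigma\to\Sigma$ for $u\in[n]$ and $d\in[D]$. Two labelings $\psi,\psi':[n]\to\Sigma$ *satisfy* the pair $(u,d)$ if

$$\pi_{u,d}(\psi(u))=\psi'(\phi_d(u)).$$

The *value* of the instance is the largest fraction of the pairs that two labelings can satisfy. We use the following known result.

*For every $\gamma>0$ there are constants $D$ and $\Sigma$ for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\gamma$.*

This statement follows from the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998), in the biregular, bounded degree form used by Feige (1998). Copying vertices makes the two degrees equal without changing the value (see Lee and Manurangsi 2023, Lemma 10). König's theorem then splits the constraint graph into the perfect matchings $\phi_d$.

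### 3.2. A Locally Sparse Template

The *template* has layers $0,1,\dots,hL$. The first $hL$ layers form $h$ consecutive *rounds* of $L$ layers, and the $i$th layer of a round has *type* $i$. The last layer is the *exit*, and it has no type.

Each layer of type $i$ has one outgoing *link* of mode $l$ for every $l\in\{i,\dots,L\}$. If $l>i$, this link leads to the next layer. If $l=i$, it leads to the first layer of the next round, or to the exit from the last round.

Every path from layer 0 to the exit enters each round at its first layer. If the path uses only modes $l$ and above, it visits types $1,\dots,l$ in every round. If it uses only mode $l$, it visits exactly these types and has $l$ links per round.

A *route* is a sequence of $h$ paths from layer 0 to the exit. There are at most $Q=L^{LR}$ routes.

Suppose that each link $f$ has a permutation $\sigma_f$ of a set $[q]$. The *lift* $\Gamma$ has nodes $(\lambda,z)$, where $\lambda$ is a layer and $z\in[q]$. For each link $f$ from $\lambda$ to $\lambda'$, it has the arcs $(\lambda,z)\to(\lambda',\sigma_f(z))$. We count parallel arcs separately.

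Suppose also that we have maps $\chi_1,\dots,\chi_{h-1}:[q]\to[D]$. Given a route and a starting value $z\in[q]$, apply the permutations along the route in order, and let $z_k$ be the value after its $k$th path. We call $(\chi_1(z_1),\dots,\chi_{h-1}(z_{h-1}))$ the *color vector* of $z$ on this route.

The next proposition applies a standard union bound to random lifts (Amit and Linial 2002).

**Proposition 5.** *There is a constant $\eta\in(0,1/2]$, depending only on $L$ and $h$, with the following property. For every $D$, we can choose $q$, the $\sigma_f$, and the $\chi_k$ so that:*

*(a) every set $S$ of at most $\eta q$ nodes of $\Gamma$ spans at most $(1+1/h)|S|$ arcs; and*

*(b) on each route, each vector in $[D]^{h-1}$ is the color vector of at most $2q/D^{h-1}$ starting values.*

**Proof.** Choose $\eta$ so that $4e(hL+1)2^L\eta^{1/h}\le1/3$, and take $q>QD^{2h-2}$. Choose the permutations independently and uniformly.

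Let $S$ be a set of $m\le\eta q$ nodes. At most $Lm$ arcs have their tails in $S$. If we reveal the heads of some of these arcs one at a time, each lies in $S$ with conditional probability at most $m/(q-m)\le2m/q$. The probability that some set of size $m$ violates (a) is therefore at most

$$\left(\frac{e(hL+1)q}{m}\right)^m2^{Lm}\left(\frac{2m}{q}\right)^{(1+1/h)m}\le3^{-m}.$$

These bounds sum to less than 1, so we can fix permutations that satisfy (a).

Now choose all the values $\chi_k(z)$ independently and uniformly. On a fixed route, each map $z\mapsto z_k$ is a bijection, so the $q$ color vectors are independent and uniform. By Chebyshev's inequality, a given vector occurs more than $2q/D^{h-1}$ times with probability at most $D^{h-1}/q$. A union bound over the routes and vectors proves (b). □

We now fix the remaining constants:

$$\Delta_l=(hLR)^{L-l}\quad(0\le l\le L),\qquad B=\Delta_0,$$

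$$M=\frac{LQB(hL+1)}{\eta},\qquad\gamma=\frac1{h^3LQM^2}. \tag{3.1}$$

The order of the choices matters. The constants in (3.1) depend only on $L$ and $h$. The value $\gamma$ determines $D$ and $\Sigma$, and only then do we choose $q$ and the maps of Proposition 5. None of these objects depends on $n$.

### 3.3. The Directed Network

Given a Label Cover instance, we build an acyclic network $\mathcal D$ with $h$ *phases*. Passing from one phase to the next applies a constraint to one coordinate of a label vector. This idea comes from the multilayered construction of Dinur et al. (2005).

A *position* is a triple $(z,b,x)$ with $z\in[q]$, an *offset* $b\in\{0,\dots,B-1\}$, and $x\in[n]^{h-1}$. There are $W=qBn^{h-1}$ positions. Besides $s$ and $t$, the network has an *origin* and a *destination* for each position. It also has an *inner node* $(k,\lambda,z,b,x,\alpha)$ for each phase $k\in[h]$, layer $\lambda$, position $(z,b,x)$, and label vector $\alpha\in\Sigma^{h-1}$. Its arcs are as follows.

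- *Terminal arcs* join $s$ to each origin, and each origin to all inner nodes with the same position in layer 0 of phase 1. They also join each exit node of phase $h$ to the destination with the same position, and each destination to $t$.
- For each link $f$ of mode $l$ from $\lambda$ to $\lambda'$, a *mode-$l$ arc* joins $(k,\lambda,z,b,x,\alpha)$ to $(k,\lambda',\sigma_f(z),b+\Delta_l,x,\alpha)$, provided that $b+\Delta_l<B$.
- For $k<h$, a *transfer arc* joins $(k,hL,z,b,x,\alpha)$ to $(k+1,0,z,b,x',\alpha')$. With $d=\chi_k(z)$, we set $x'_k=\phi_d(x_k)$ and $\alpha'_k=\pi_{x_k,d}(\alpha_k)$. The other coordinates do not change.

Delete the nodes that cannot be reached from $s$. Then split each inner node into two nodes joined by one arc, so that arc-disjoint paths use distinct inner nodes. If the node lies in a layer of type $i$, the new arc is a *paid arc* of type $i$ and has profile $p_i$. All other arcs have profile 0. We continue to speak of a split node as one node.

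A path that uses only mode $l$ raises its offset by $lR\Delta_l$, which is at most $B/h$. Such a path can start from exactly

$$W_l=W(1-lR\Delta_l/B)\ \ge\ W(1-1/h)$$

origins. Note that $W_1\le\dots\le W_L$. These numbers are close together, but their differences suffice to control the modes.

**Proposition 6.** *In any family of at least $W_l$ arc-disjoint $s$-$t$ paths in $\mathcal D$, at most $W/h$ paths use an arc of mode less than $l$.*

**Proof.** The paths have distinct origins and distinct destinations. Their total gain in offset therefore equals the sum of the offsets of the positions not used as origins, minus the same sum for destinations. This quantity is at most

$$(W-W_l)B\le WLR\Delta_l=W\Delta_{l-1}/h.$$

Offsets never decrease, and a path that uses a mode less than $l$ gains at least $\Delta_{l-1}$. □

### 3.4. Removing the Directions

We use a variant of the known reduction from directed to undirected minimum cuts (see Picard and Ratliff 1975). Let $A$ be the number of arcs of $\mathcal D$. Replace each arc $g=(u,v)$ by two new nodes $g',g''$ and five edges

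$$\{u,g'\},\quad\{g',g''\},\quad\{g'',v\},\quad\{s,g''\},\quad\{g',t\}.$$

If $g$ is paid, then $\{u,g'\}$ is a *paid edge* with the type and profile of $g$. All other edges are *free* and have profile 0. The resulting graph $G$, with the requirements

$$K_l=A+W_l,$$

is our instance of [MPT]. Its size is polynomial in $n$. Every node of $\mathcal D$ other than $s$ has an entering arc, so the free edges connect $G$. We may assume that every design installs grade 1 on all free edges.

**Proposition 7.** *Delete any set of paid arcs from $\mathcal D$, and delete the corresponding paid edges from $G$. The maximum number of edge-disjoint $s$-$t$ paths in $G$ then exceeds the maximum number of arc-disjoint $s$-$t$ paths in $\mathcal D$ by exactly $A$.*

**Proof.** Fix an $s$-$t$ cut of the nodes of $\mathcal D$, and place each pair $g',g''$ so as to cut as few edges as possible. The path $s,g'',g',t$ forces at least one cut edge for each arc $g=(u,v)$.

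If $u$ and $v$ are on the same side, we attain this bound by placing both new nodes there. If $u$ is with $t$ and $v$ is with $s$, we attain it by placing $g'$ with $t$ and $g''$ with $s$.

In the remaining case, $u$ is with $s$ and $v$ is with $t$. Placing both new nodes with $t$ cuts one edge if $g$ was deleted, and two otherwise. When $g$ is present, the paths $u,g',t$ and $s,g'',v$ show that two are needed.

The cheapest extension of the cut thus has $A$ more edges than the directed cut has arcs. Menger's theorem completes the proof. □

Consequently, a design is feasible exactly when, for every $l$, the network $\mathcal D$ has $W_l$ arc-disjoint $s$-$t$ paths whose paid arcs all have grade $l$ or better.

## 4. ANALYSIS OF THE HARD NETWORKS

### 4.1. Instances of Value One

**Proposition 8.** *If the Label Cover instance has value 1, then $Z^*\le WR\,V(p)$.*

**Proof.** Let $\psi,\psi'$ satisfy all pairs. Call an inner node of phase $k$ *correct* if

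$$\alpha=(\psi'(x_1),\dots,\psi'(x_{k-1}),\psi(x_k),\dots,\psi(x_{h-1})).$$

Mode arcs and transfer arcs lead from correct nodes to correct nodes. Install grade $i$ on the paid arc of each correct node of type $i$. There are at most $WR$ such nodes for each $i$, so the cost is at most $WR\,V(p)$.

For tier $l$, start at each of the $W_l$ origins with $b<B-lR\Delta_l$, move to the correct node, and use only mode $l$. These paths follow the same route, and each step is one-to-one on positions, so they are disjoint. They visit only correct nodes, and none of type greater than $l$. □

### 4.2. Instances of Small Value

We first distribute $U(p)$ among the tiers. Let $U_j$ be the minimum in (1.1) taken over partitions of $\{1,\dots,j\}$, with $U_0=0$, and put $y_j=U_j-U_{j-1}$. Removing $j$ from a partition does not increase its cost, so $y_j\ge0$. Also, $U_j\le U_{i-1}+C(i,j)$ for $i\le j$. Hence, for every nonempty set $I$ of tiers,

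$$\sum_{l\in I}y_l\le C(\min I,\max I),\qquad\text{and}\qquad\sum_{l=1}^Ly_l=U(p). \tag{4.1}$$

The next proposition shows that, up to a small error, every tier-$l$ path costs $y_l$ per round. Let $\kappa=2(L+1)^2$.

**Proposition 9.** *Suppose that the Label Cover instance has value at most $\gamma$. For each $l$, let $\mathcal P_l$ be a family of arc-disjoint $s$-$t$ paths in $\mathcal D$ that use only modes $l$ and above. If, for every $l$, the paid arcs of $\mathcal P_l$ have grade $l$ or better, then the facilities on the paid arcs cost at least*

$$R\sum_{l=1}^Ly_l\left(|\mathcal P_l|-\frac{\kappa W}{h}\right).$$

**Proof.** By a *path* we mean a member of some $\mathcal P_l$, counted separately for each tier. A path is determined by its tier and its origin.

A *cell* $(k,x,\alpha)$ consists of the inner nodes with these three coordinates. A path stays in one cell during each phase. The *footprint* of a cell is the set of nodes $(\lambda,z)$ of $\Gamma$ such that $(k,\lambda,z,b,x,\alpha)$ lies on a path for some $b$. A cell is *heavy* if its footprint has more than $\eta q$ elements, and *light* otherwise.

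*Step 1. For given $k$ and $x$, at most $M$ cells $(k,x,\alpha)$ are heavy.*

Suppose that a path has origin $(z,b,x^\circ)$. Its route and $z$ determine a color vector $d$. In phase $k$, its $x$-coordinate is

$$x^{(k)}=(\phi_{d_1}(x^\circ_1),\dots,\phi_{d_{k-1}}(x^\circ_{k-1}),x^\circ_k,\dots,x^\circ_{h-1}). \tag{4.2}$$

For fixed $d$, the map $x^\circ\mapsto x^{(k)}$ is a bijection. Counting over tiers, routes, $z$, and $b$, we see that at most $LQqB$ paths have $x^{(k)}=x$. Each contributes at most $hL+1$ elements to the footprint of one cell $(k,x,\alpha)$. The claim follows from (3.1).

*Step 2. At most $W/h$ paths meet heavy cells in two or more phases.*

Fix $k<k'$. Call $(x^\circ,d)\in[n]^{h-1}\times[D]^{h-1}$ *bad* if there are heavy cells $(k,x^{(k)},\alpha)$ and $(k',x^{(k')},\alpha')$ with $\alpha'_k=\pi_{x^\circ_k,d_k}(\alpha_k)$. The $k$th label of a path changes only on the transfer out of phase $k$. So a path that meets heavy cells in phases $k$ and $k'$ has a bad pair.

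Fix $x^\circ_i$ and $d_i$ for all $i\ne k$. By (4.2), $x^{(k)}$ then depends only on $u=x^\circ_k$, and $x^{(k')}$ depends only on $u'=\phi_{d_k}(u)$. Give $u$ the list of $k$th labels of the heavy cells at $(k,x^{(k)})$, and give $u'$ the corresponding list at $(k',x^{(k')})$. By Step 1, every list has at most $M$ labels.

Choose $\psi(u)$ and $\psi'(u')$ at random from these lists, and arbitrarily when a list is empty. Each $(u,d_k)$ that yields a bad pair is satisfied with probability at least $1/M^2$. Since the instance has value at most $\gamma$, at most a fraction $M^2\gamma$ of the choices of $(u,d_k)$ yield bad pairs. Averaging over the other coordinates gives the same bound on the fraction of bad pairs $(x^\circ,d)$.

Now fix a tier, a route, and a starting offset. By Proposition 5(b), the number of choices of $(z,x^\circ)$ that give a bad pair is at most

$$\frac{2q}{D^{h-1}}\,M^2\gamma\,(nD)^{h-1}=2qM^2\gamma n^{h-1}.$$

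Summing over the tiers, routes, offsets, and pairs $k<k'$ gives at most $h^2LQM^2\gamma W=W/h$ paths.

*Step 3. Paths seldom meet or separate in light cells.*

Call a node or arc *used* if it lies on a path. A node of a light cell is a *branch node* if at least two used mode arcs enter it, or at least two leave it. We claim that there are at most $2L(L+2)Wh$ branch nodes.

Consider a light cell that is visited by $\nu$ paths, and let $S$ be its set of used nodes. For a node $\xi=(\lambda,z)$ of $\Gamma$, let $m(\xi)$ be the number of nodes of $S$ with these coordinates. The mode arcs of the cell that lie over one arc $\xi\to\xi'$ of $\Gamma$ form a matching, because they all shift the offset by the same amount. So at most $\min\{m(\xi),m(\xi')\}$ of them are used.

For $i\ge1$, the set $S_i=\{\xi:m(\xi)\ge i\}$ lies in the footprint, so Proposition 5(a) applies to it. The number of used mode arcs in the cell is therefore at most

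$$\sum_{i\ge1}(\text{number of arcs spanned by }S_i)\le(1+1/h)\sum_{i\ge1}|S_i|=(1+1/h)|S|.$$

At most $\nu$ nodes of $S$ lie in layer 0, and each of the others has a used entering mode arc. Hence at most $|S|/h+\nu$ nodes have two or more. Since $|S|\le(hL+1)\nu$, this number is at most $(L+2)\nu$. The same argument, with the exit in place of layer 0, applies to leaving arcs. The values $\nu$ sum to at most $LWh$ over all cells, which proves the claim.

*Step 4. Charging the cost.*

A *segment* is the set of nodes that a path visits in one round of one phase, so each path has $R$ segments. A segment is *clean* if it lies in a light cell and contains no branch node. We count the segments of tier $l$ that are not clean.

- The paths of Step 2 have at most $WR/h$ segments.
- Each other path has at most $h$ segments in heavy cells, for a total of at most $Wh=WR/h$.
- Each branch node lies on at most one path of tier $l$, so at most $2L(L+2)WR/h$ segments contain branch nodes.

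Tier $l$ therefore has at least $R(|\mathcal P_l|-\kappa W/h)$ clean segments.

Two clean segments with a common node are equal. Indeed, the two paths leave that node by the same arc. Unless the node begins its round, they also enter it by the same arc. We can repeat this argument in both directions until we reach the ends of the round.

Group the equal clean segments together. Different groups have no node in common, and each group has at most one segment from each tier. Let $I$ be the set of tiers in a group. Its segment lies on a path of tier $\max I$, so it contains nodes of types $1,\dots,\max I$. It also lies on a path of tier $\min I$, so the paid arcs of these nodes have grade $\min I$ or better. They cost at least $C(\min I,\max I)$, which by (4.1) is at least $\sum_{l\in I}y_l$. Summing over the groups proves the proposition. □

**Proof of Theorem 3(a).** Suppose that the Label Cover instance has value at most $\gamma$, and consider any feasible design. By Proposition 7, each tier $l$ has $W_l$ arc-disjoint paths whose paid arcs have grade $l$ or better. By Proposition 6, at least $W(1-2/h)$ of these paths use only modes $l$ and above. Proposition 9 and (4.1) give

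$$Z^*\ge\left(1-\frac{\kappa+2}{h}\right)WR\,U(p). \tag{4.3}$$

Given $\rho<\tau(\mathcal C)$, choose $p$ and then $h$ so that $(1-(\kappa+2)/h)\,U(p)>\rho V(p)$. By Proposition 8 and (4.3), a $\rho$-approximation distinguishes value 1 from value at most $\gamma$. □

Since the free edges connect $G$, the theorem remains true if we drop the requirement to span $N$.

### 4.3. Worst-case Examples for the Hull Relaxation

**Proof of Theorem 3(b).** Theorem 2 gives the upper bound. For the lower bound, take $n=1$ and $D\ge1/\gamma$. Let $\Sigma$ be the integers modulo $D$, and set $\pi_{1,d}(a)=a+d$. Any two labelings satisfy exactly one of the $D$ pairs, so (4.3) holds.

For each tier $l$ and label vector $\alpha$, take the $W_l$ paths that start with $\alpha$ and use only mode $l$. They are disjoint, as in Proposition 8. Their paid edges and the free edges therefore form a member $F^l_\alpha$ of $\mathcal F_l$.

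Since the maps $\pi_{1,d}$ are bijections, we can trace such a path backward from any of its inner nodes. So, for fixed $l$, each paid edge belongs to at most one $F^l_\alpha$. It belongs to none if its type exceeds $l$.

Let $v^l$ equal 1 on the free edges, $D^{1-h}$ on the paid edges of type at most $l$, and 0 elsewhere. This vector dominates the average of the $F^l_\alpha$. Because $\mathcal F_l$ is closed under adding edges, $v^l$ lies in its convex hull. The vectors $v^l$ are nested, and there are at most $WRD^{h-1}$ paid edges of each type. Hence $Z^H\le WR\,V(p)$. Let $h$ grow, and take the supremum over $p$. □

## 5. TWO-TIER MODELS WITH PRESCRIBED BACK-UP

In this section $L=2$, and each edge has secondary cost $a_e$ and primary cost $ra_e$ for a fixed rational $r>1$.

### 5.1. Partial Back-up

For one primary path and one back-up path, BMM improve the base upgrading heuristic by upgrading only one of the two paths. They prove a bound of 5/4 for triangular costs. They also remark that the shorter path is the better choice, although their bound does not use this fact. We determine how much this choice gains, and show that for many paths nothing further can be gained.

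Let $K_0$ be the maximum number of edge-disjoint $s$-$t$ paths of zero cost. We can think of these paths as an existing network. For $0<\theta\le1$, an instance has *primary share at most $\theta$* if

$$K_1-K_0\le\theta(K_2-K_0). \tag{5.1}$$

This condition holds whenever $K_1\le\theta K_2$. In particular, SP-on-DPT instances satisfy it with $\theta=1/2$.

**Theorem 10.** *Two-tier [MPT] with proportional costs of ratio $r$ and primary share at most $\theta$ can be approximated in polynomial time within*

$$\omega(r,\theta)=1+\frac{\theta(r-1)}{r+\theta(r-1)^2}.$$

*When $K_1$ and $K_2$ are part of the input, attaining any smaller constant ratio is NP-hard.*

**Proof.** Let $m_l$ be the minimum secondary cost of a member of $\mathcal F_l$. Then $Z^*\ge(r-1)m_1+m_2$. Solving the two tiers separately costs at most $rm_1+m_2$.

Alternatively, take a cheapest member of $\mathcal F_2$, add all zero-cost edges, and upgrade a cheapest set of $K_1$ edge-disjoint paths within the result. If $K_1\le K_0$, the upgrade is free. Otherwise, by (5.1), a flow of value $K_1$ is obtained as a convex combination of a zero-cost flow of value $K_0$ and a flow of value $K_2$, with weight at most $\theta$ on the latter. By flow integrality, the upgraded paths have secondary cost at most $\theta m_2$. This design costs at most $(1+\theta(r-1))m_2$.

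We may assume that $m_2>0$. As $m_1/m_2$ grows, the ratio of the first bound to the lower bound increases, and that of the second decreases. The two ratios agree at $m_1/m_2=\theta(r-1)/r$, where both equal $\omega(r,\theta)$.

For the lower bound, apply the construction of Section 3 to the profiles (2.1) with $r_1=r_2=r$. Then $y_1=r(r-1)$, $y_2=r$, and $V(p)=r^2-r+1$. Add $J=\lceil W(1-\theta)/\theta\rceil$ new two-edge $s$-$t$ paths, each with one free edge and one edge of secondary cost $Rr$. Increase $K_2$ by $J$. Condition (5.1) holds because $K_0\ge A$ and $W_1\le W_2\le\theta(W_2+J)$.

If the Label Cover instance has value 1, Proposition 8 gives

$$Z^*\le R\,[W(r^2-r+1)+Jr]=R\,[W(r-1)^2+(W+J)r].$$

Suppose instead that its value is at most $\gamma$. In a feasible design, let $J_l$ be the number of new paths of grade $l$ or better. The new paths cost $R(y_1J_1+y_2J_2)$. In $\mathcal D$, tier 1 has at least $W_1-J_1$ paths, and it has no mode restriction. Tier 2 has at least $W_2+J-J_2\ge W_2$ paths, so Proposition 6 applies to it. Proposition 9 now gives

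$$Z^*\ge\left(1-\frac{\kappa+2}{h}\right)R\,[Wr(r-1)+(W+J)r].$$

As $h$ grows, $(W+J)/W$ tends to $1/\theta$ uniformly in $n$. The ratio of the two bounds therefore tends to $\omega(r,\theta)$. □

The supremum of $\omega(r,\theta)$ over $r$ is $1+\theta/(1+2\sqrt\theta)$. For $\theta=1/2$ this value is $(1+\sqrt2)/2\approx1.207$. The upper bound improves on 5/4 for the edge-failure SP-on-DPT problem, and it does not need triangular costs.

### 5.2. Full Back-up with Triangular Costs

The preceding constructions need $K_1<K_2$, and their costs are not triangular. For full back-up we prove a weaker bound, in which the difficulty comes from the spanning requirement.

We use the following result of Petrank (1994). Consider three-dimensional matching on three sets of $n$ elements, with each element in at least one and at most a constant number of triples. For some $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\delta)n$ triples.

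**Theorem 11.** *For every fixed $r>1$, the KP-on-KPT problem with triangular, proportional costs and $K$ part of the input has no polynomial-time approximation scheme unless P = NP.*

**Proof.** For each triple, create a *triple path* from $s$ to $t$ with four edges of secondary cost 2. Its three inner nodes are *occurrences* of the triple's elements. For each element, create a center, and join it to each occurrence of the element by a *leg* of $\ell=\lceil4r/(r-1)\rceil$ unit-cost edges. Call this graph $G$. Our instance is the complete graph on the nodes of $G$ with shortest path costs, and $K=n$.

Given a perfect matching, install primary facilities on its triple paths and secondary facilities on all $|N|-2-3n$ leg edges. This design costs at most

$$Z_0=|N|-2+(8r-3)n.$$

Suppose instead that every matching has at most $(1-\delta)n$ triples. Then any $n$ or fewer triples leave at least $\delta n$ elements uncovered, since each triple outside a maximal matching among them adds at most two elements.

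Take any design, and replace its edges by shortest paths in $G$, keeping multiple copies. We obtain a connected spanning multigraph of the same cost with $n$ edge-disjoint simple primary $s$-$t$ paths. Suppose that $j$ of them are triple paths. Each of the others traverses two whole legs. The extra cost of the primary facilities is therefore at least

$$(r-1)\,[8j+2\ell(n-j)]\ge8(r-1)j+8r(n-j).$$

The $j$ triple paths have secondary cost $8j$. Contract them, together with $s$ and $t$, to one node. The remaining edges contain a spanning tree with at least $|N|-2-3j$ edges. The legs of each uncovered element form a separate component of the unit-cost edges, so at least $\delta n$ of the tree edges cost 2.

Adding these terms gives a total cost of at least

$$|N|-2+(8r-3)j+8r(n-j)+\delta n\ \ge\ Z_0+\delta n.$$

Since $Z_0=O(n)$ for fixed $r$, the two cases differ by a constant factor. □

For $r=1$ the problem is polynomially solvable by Proposition 1. Thus any fixed premium for the primary technology rules out an approximation scheme.

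## 6. CONCLUSION

We have shown that, for two critical nodes and unrestricted path requirements, the loss that the composite heuristic incurs in combining tiers is unavoidable unless P = NP. A complete polyhedral description of every tier leaves an integrality gap of the same size. Table I summarizes the results.

**Table I.** Bounds when the path requirements are part of the input (lower bounds assume P ≠ NP)

| Model and costs | Upper bound | Lower bound |
|---|---|---|
| $L$ tiers, cost class $\mathcal C$ | $\tau(\mathcal C)$ | matching |
| Two tiers, proportional, worst $r$ | $4/3$ | matching |
| Two tiers, cost ratios in $[1,r]$ | $2-1/r$ | matching |
| Two tiers, proportional, primary share at most 1/2, worst $r$ | $(1+\sqrt2)/2$ | matching |
| Full back-up, triangular, proportional, $r>1$ | $r^2/(r^2-r+1)$ | a constant above 1 |

The last row is not tight, and we have not determined the threshold for full back-up or for triangular costs. Our tight instances also contain many zero-cost paths, which simulate directed arcs. It would be useful to know whether the bound of Theorem 10 can be improved under the stronger condition $K_1\le\theta K_2$.
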